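# Lexicographically ordered matrices via circulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angulo gave extended formulations for the convex hull of the $m\times n$ matrices with entries in $\{0,\dots,u\}$ and rows in strictly increasing lexicographic order. Their size is $\mathcal O(m^3n)$ if $u\ge m-1$ and $\mathcal O(um^3n)$ otherwise. We give a short, self-contained proof of both results by decomposing ordinary circulations into cycles. The proof applies to Angulo's own systems, once we add necessary constraints on the last column that are missing from his preprint.

## 1 Introduction

Suppose that a model must select $m$ pairwise distinct vectors from $\{0,\dots,u\}^n$, where $m,n,u$ are positive integers. Listing them in lexicographic order keeps them distinct and removes the symmetry among them. This leads to the set $L^u_{m,n}$ of $m\times n$ matrices over $\{0,\dots,u\}$ whose rows increase strictly in that order. We write $x^t$ for column $t$ of a matrix $x$.

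For $u=1$, convex hulls of sorted matrices are the full orbitopes of Kaibel and Pfetsch [6]. Kaibel and Loos [5] and Loos [7] found extended formulations of size $\mathcal O(m^3n)$ for them. For general $u$, Gupte [4] and Barbato et al. [3] described the convex hull of the integer vectors lying between two lexicographic bounds.

For general $m$ and $u$, Angulo [2, Theorems 4 and 7] obtained extended formulations for $\operatorname{conv}(L^u_{m,n})$ of size $\mathcal O(m^3n)$ when $u\ge m-1$ and $\mathcal O(um^3n)$ when $1<u<m-1$. His proof divides the vertices into five types and verifies a dynamic program with three families of value functions. It then dualizes this program and applies the total dual integrality theorem of Martin, Rardin and Campbell [8] for flows in hypergraphs.

In this note we give a simpler proof of both theorems. The new observation is that the seven families of variables in [2] together form ordinary circulations, in digraphs whose cycles are just increasing paths closed by one arc. Each cycle represents a sorted piece of a column, and these pieces can be assembled into a matrix from left to right. No dynamic program, duality or integrality theorem is needed. The formulations themselves are Angulo's, as is the insight that a sorted piece needs to skip values in only one place.

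**Remark 1.** *We refer to the version of [2] dated September 6, 2018, and write (A1), (A2), … for its equations; we have not consulted the journal version. As printed, system (A1)–(A7) allows equal rows. For $m=3$, $n=1$, $u=2$, setting $p^1_{13}=w^1_{133}=f^1_{33}=1$ and all other auxiliary variables to $0$ yields $x=(0,0,1)^\top$, although $L^2_{3,1}=\{(0,1,2)^\top\}$. The boundary condition (A2) should also require*

$$w^n_{ilj}=0\ \text{ for } l>i+1,\qquad z^n_{ilj}=0\ \text{ for } l<j, \tag{1}$$

*and (A18) should require the same for each value of its index $v$. We prove the theorems with this correction, which does not affect the size bounds.*

Our only tool is the fact that a nonnegative circulation in a digraph is a nonnegative combination of incidence vectors of simple directed cycles [1, Chapter 3]. To see this, follow arcs of positive flow until a cycle closes, subtract as much of that cycle as possible, and repeat. Below, *cycle* always means simple directed cycle.

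## 2 Properties of columns

In this section we reduce the problem to describing a cone associated with a single column, and we find generators for that cone.

For $0\le i<j\le m$, the *interval* $(i,j]$ is the set of rows $\{i+1,\dots,j\}$. Let $\mathcal I$ be the set of intervals, and let $e_{ij}\in\mathbb R^{\mathcal I}$ be the unit vector of $(i,j]$.

A *pattern* is a nondecreasing map $\varphi$ from an interval, its *domain*, to $\{0,\dots,u\}$. In formulas we pad $\varphi$ with zeros to get a vector in $\mathbb R^m$. Its *runs* are the maximal subintervals of its domain on which it is constant. If these are $(a_0,a_1],\dots,(a_{k-1},a_k]$, we say that $\varphi$ has *breakpoints* $a=(a_0,\dots,a_k)$ and put

$$\langle\varphi\rangle:=\Big(\varphi,\ e_{a_0a_k},\ \sum_{h=1}^k e_{a_{h-1}a_h}\Big)\in\mathbb R^m\times\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}.$$

This triple records the values, the domain and the runs of $\varphi$. Let $K$ be the convex cone generated by all such triples.

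The next proof uses the familiar device of reading a flow as transition probabilities. It takes the place of the appeal to [8].

**Proposition 2.** *A real $m\times n$ matrix $x$ lies in $\operatorname{conv}(L^u_{m,n})$ if and only if there are $b^0,\dots,b^n\in\mathbb R^{\mathcal I}$ such that*

$$(x^t,b^{t-1},b^t)\in K\ \text{ for } 1\le t\le n,\qquad b^0=e_{0m},\qquad b^n_I=0\ \text{ for } |I|\ge2. \tag{2}$$

*Proof.* A *$t$-class* of a matrix is a maximal set of rows that agree in the first $t$ columns. A matrix lies in $L^u_{m,n}$ exactly when each column $t$ is a pattern on every $(t-1)$-class and all $n$-classes are singletons. The $t$-classes are then the runs of the patterns in column $t$. So each $x\in L^u_{m,n}$ satisfies (2), with $b^t$ the incidence vector of its $t$-classes. Since (2) is convex in $(x,b)$, necessity follows.

Conversely, assume (2) and write $(x^t,b^{t-1},b^t)=\sum_\varphi\lambda^t_\varphi\langle\varphi\rangle$ with $\lambda^t\ge0$. The weights $\lambda^t_\varphi$ of the patterns with domain $I$ add up to $b^{t-1}_I$. Build a random matrix $X$ from left to right: on each $(t-1)$-class $I$, fill column $t$ with a pattern $\varphi$ of domain $I$, chosen with probability $\lambda^t_\varphi/b^{t-1}_I$.

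We claim that each interval $I$ is a $t$-class with probability $b^t_I$. This holds for $t=0$. If it holds for $t-1$, then step $t$ never divides by zero, and it uses each pattern $\varphi$ with probability $\lambda^t_\varphi$. An interval $I$ is a $t$-class exactly when it is a run of one of the patterns used, and these have disjoint domains. The probability of this event is therefore the sum of $\lambda^t_\varphi$ over the patterns having $I$ as a run, which is $b^t_I$.

By the claim for $t=n$, we have $X\in L^u_{m,n}$ with probability one. Moreover $\mathbb E[X^t]=\sum_\varphi\lambda^t_\varphi\varphi=x^t$ for all $t$, so $x\in\operatorname{conv}(L^u_{m,n})$. $\square$

For $0\le i\le m$, let $s_i\in\mathbb R^m$ consist of $i$ zeros followed by $m-i$ ones. Given integers $0\le a_0<\dots<a_k\le m$ with $k\ge1$, and $l\in\{a_0,\dots,a_k\}$, define

$$\varphi_{a,l}:=\sum_{h=1}^k(s_{a_h}-s_l)-(u+1)(s_{a_k}-s_l). \tag{3}$$

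The following is our counterpart of Propositions 2 and 3 of [2].

**Proposition 3.** *If $k\le u+1$, then $\varphi_{a,l}$ is a pattern with breakpoints $a$. The triples $\langle\varphi_{a,l}\rangle$ with $k\le u+1$ generate $K$.*

*Proof.* A pattern $\varphi$ with breakpoints $a$ is a choice of $k$ of the $u+1$ values, so it requires $k\le u+1$. Let $d_0,\dots,d_k$ count the unused values below, between and above the chosen ones. These can be any nonnegative integers with sum $u+1-k$, and

$$\varphi=\sum_{h=1}^k s_{a_h}-(u+1)s_{a_k}+\sum_{h=0}^k d_hs_{a_h}.$$

Indeed, both sides equal $h-1+d_0+\dots+d_{h-1}$ on the $h$-th run and vanish outside $(a_0,a_k]$. The right-hand side is affine in $d$, and its values at the vertices of the simplex $\{d\ge0:\sum_h d_h=u+1-k\}$ are the vectors $\varphi_{a,l}$. Hence these are patterns with breakpoints $a$, and $\varphi$ is a convex combination of them. The last two components of $\langle\varphi\rangle$ depend only on $a$, so $\langle\varphi\rangle$ is the same combination of the triples $\langle\varphi_{a,l}\rangle$. $\square$

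**Example 1.** *Let $m=4$, $u=5$ and $a=(0,2,3,4)$. For $l=0,2,3,4$, the patterns $\varphi_{a,l}$ are*

$$(3,3,4,5),\qquad(0,0,4,5),\qquad(0,0,1,5),\qquad(0,0,1,2).$$

*Thus $l$ marks the one place where values are skipped. The pattern $(1,1,3,5)$ has $d=(1,1,1,0)$ and is the average of the first three.*

## 3 The case $u\ge m-1$

For $0\le l\le m$, let $D_l$ be the digraph on $\{0,\dots,m\}$ that has, for each $i<j$,

- a *forward* arc $i\to j$, unless $i<l<j$;
- a *backward* arc $j\to i$, provided that $i\le l\le j$.

We take a variable $y^{lt}_{ij}$ for each column $t$ and each arc $i\to j$ of $D_l$, of either kind. Terms that refer to absent arcs are zero.

**Theorem 4.** *If $u\ge m-1$, then constraints (4)–(7) form an extended formulation for $\operatorname{conv}(L^u_{m,n})$ with $\mathcal O(m^3n)$ variables and constraints.*

- *For $1\le t\le n$:*

$$x^t=\sum_l\sum_{i<j}\big(y^{lt}_{ij}-(u+1)y^{lt}_{ji}\big)(s_j-s_l). \tag{4}$$

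- *For $1\le t\le n$ and $0\le l\le m$, the vector $y^{lt}$ is a nonnegative circulation in $D_l$:*

$$y^{lt}\ge0,\qquad\sum_jy^{lt}_{ij}=\sum_jy^{lt}_{ji}\quad(0\le i\le m). \tag{5}$$

- *For $1<t\le n$ and $0\le i<j\le m$:*

$$\sum_ly^{lt}_{ji}=\sum_ly^{l(t-1)}_{ij}. \tag{6}$$

- *For $0\le i<j\le m$:*

$$\sum_ly^{l1}_{ji}=\begin{cases}1&\text{if }(i,j)=(0,m),\\0&\text{otherwise,}\end{cases}\qquad\quad\sum_ly^{ln}_{ij}=0\ \text{ if } j-i\ge2. \tag{7}$$

The proof rests on a description of the cycles.

**Proposition 5.** *The cycles of $D_l$ are exactly*

$$C_{a,l}:\quad a_0\to a_1\to\dots\to a_k\to a_0,$$

*where $k\ge1$, $a_0<\dots<a_k$ and $l\in\{a_0,\dots,a_k\}$.*

*Proof.* All arcs of $C_{a,l}$ belong to $D_l$. Conversely, every cycle contains a backward arc. Deleting its backward arcs leaves node-disjoint increasing paths, possibly of length zero. Each path starts at the head of a backward arc, which is at most $l$, and ends at the tail of one, which is at least $l$. No forward arc passes over $l$, so each path contains $l$. Hence there is only one path. $\square$

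*Proof of Theorem 4.* For a family $y=(y^0,\dots,y^m)$ of nonnegative circulations in $D_0,\dots,D_m$, put

$$\Phi(y):=\sum_l\sum_{i<j}\Big(\big(y^l_{ij}-(u+1)y^l_{ji}\big)(s_j-s_l),\ \ y^l_{ji}\,e_{ij},\ \ y^l_{ij}\,e_{ij}\Big).$$

By (3), the linear map $\Phi$ sends the incidence vector of $C_{a,l}$ to $\langle\varphi_{a,l}\rangle$ whenever $k\le u+1$. Here this always holds, since $k\le m\le u+1$. By cycle decomposition and Propositions 3 and 5, the image of $\Phi$ is exactly $K$.

Constraints (4)–(7) state that, for each $t$, the map $\Phi$ sends the circulations of column $t$ to $(x^t,b^{t-1},b^t)$, for some $b^0,\dots,b^n$ with $b^0=e_{0m}$ and $b^n_I=0$ for $|I|\ge2$. By Proposition 2, they are solvable exactly when $x\in\operatorname{conv}(L^u_{m,n})$. The size bound holds because there are $(m+1)n$ circulations, each on $\mathcal O(m^2)$ arcs. $\square$

**Remark 6.** *System (4)–(7) is Angulo's system (A1)–(A7), completed by (1). His variables correspond bijectively to ours as follows.*

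| Variable in [2] | Digraph | Arc |
|---|---|---|
| $f^t_{ij}$ | $D_j$ | $i-1\to j$ |
| $w^t_{ilj}$ | $D_j$ | $i-1\to l-1$ |
| $g^t_{ij}$ | $D_{i-1}$ | $i-1\to j$ |
| $z^t_{ilj}$ | $D_{i-1}$ | $l-1\to j$ |
| $p^t_{ij}$ | $D_j$ | $j\to i-1$ |
| $q^t_{ij}$ | $D_{i-1}$ | $j\to i-1$ |
| $r^t_{ilj}$ | $D_{l-1}$ | $j\to i-1$ |

*Equations (A3) and (A4) are flow conservation at the nodes of each $D_l$ below and above $l$, and they imply conservation at $l$. With (A7) they give (5). Equation (A5) is (6), while (A6), (A2) and (1) together are (7).*

*The projection (A1) gives a forward arc $i\to j$ of $D_l$ the coefficient $s_j-s_l$, plus $(u+1)(s_i-s_j)$ if $i\ge l$. It gives backward arcs the coefficient $0$. Along $C_{a,l}$, the extra terms telescope to $(u+1)(s_l-s_{a_k})$, which is the coefficient of the backward arc in (4). So (A1) and (4) agree on cycles, and hence on all nonnegative circulations.*

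## 4 The case $u<m-1$

The hypothesis $u\ge m-1$ served only to exclude cycles with more than $u+1$ forward arcs. For smaller $u$ we exclude them with a counter, as in [2].

Let $\hat D_l$ have the node $l$ and the nodes $(i,v)$ for $i\in\{0,\dots,m\}\setminus\{l\}$ and $0\le v\le u$. We call $v$ the *label*. The arcs of $\hat D_l$ are the following copies of the arcs of $D_l$.

| Arc of $D_l$ | Copies in $\hat D_l$ | Name in [2] |
|---|---|---|
| $i\to l$, where $i<l$ | $(i,v)\to l$ for $0\le v\le u$ | $f^v$ |
| $i\to j$, where $i<j<l$ | $(i,v)\to(j,v-1)$ for $0<v\le u$ | $w^v$ |
| $l\to j$, where $l<j$ | $l\to(j,v)$ for $0\le v\le u$ | $g^v$ |
| $i\to j$, where $l<i<j$ | $(i,v+1)\to(j,v)$ for $0\le v<u$ | $z^v$ |
| $l\to i$, where $i<l$ | $l\to(i,u)$ | $p$ |
| $j\to l$, where $l<j$ | $(j,0)\to l$ | $q$ |
| $j\to i$, where $i<l<j$ | $(j,v+1)\to(i,v-1)$ for $0<v<u$ | $r^v$ |

**Theorem 7.** *Let $u\ge1$. For each $l$ and $t$, take a nonnegative circulation in $\hat D_l$, and let $y^{lt}_{ij}$ denote its total flow on the copies of $i\to j$. Together with (4), (6) and (7), these circulations form an extended formulation for $\operatorname{conv}(L^u_{m,n})$ with $\mathcal O(um^3n)$ variables and constraints.*

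Under the correspondence of Remark 6, this is (A17)–(A23), corrected as in Remark 1. In particular, (A19) and (A20) are flow conservation at the labelled nodes, with the out-of-range terms $r^0$ and $r^u$ read as zero.

*Proof.* The node $l$ has a single copy, so the proof of Proposition 5 shows that a cycle of $\hat D_l$ has exactly one backward arc and passes through $l$. It is therefore a labelled copy of some $C_{a,l}$.

We determine which $C_{a,l}$ arise. The label drops by one along each forward arc that avoids $l$, and forward arcs at $l$ allow any label. So the copy of the backward arc determines all labels, and they only have to lie in $\{0,\dots,u\}$.

- If $l=a_k$, the labels are $u,\dots,u-k+1$. If $l=a_0$, they are $k-1,\dots,0$. In both cases the condition is $k\le u+1$.
- If $l=a_h$ with $0<h<k$, the labels are $v-1,\dots,v-h$ before $l$ and $v+k-h,\dots,v+1$ after $l$. The condition is $h\le v\le u-k+h$, which implies $0<v<u$. Such a $v$ exists exactly when $k\le u$.

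Thus we obtain precisely the cycles $C_{a,l}$ with $k\le u+1$, except those with $k=u+1$ and $a_0<l<a_k$. For $k=u+1$, formula (3) does not depend on $l$, so no generator of $K$ is lost. The image of $\Phi$ is again $K$, and Proposition 2 applies as before. Each $\hat D_l$ has $\mathcal O(um^2)$ arcs, which gives the size bound. $\square$

**Remark 8.** *The running times in [2] for minimizing $\sum_tc^t\cdot x^t$ over $L^u_{m,n}$ also follow. Process the columns from right to left. In column $t$, charge each arc the inner product of $c^t$ with its coefficient in (4). Add to each forward arc $i\to j$ the optimal cost of rows $(i,j]$ in the later columns; for $t=n$ this is $0$ if $j=i+1$ and $+\infty$ otherwise. By the proof of Proposition 3, the optimal cost of rows $(i,j]$ in columns $t,\dots,n$ is the least cost of a cycle with backward arc $j\to i$. In each digraph, two shortest-path computations on the acyclic forward arcs, to and from $l$, find all these costs in linear time. The total is $\mathcal O(m^3n)$ arithmetic operations if $u\ge m-1$, and $\mathcal O(um^3n)$ in general.*

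## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, *Network flows: theory, algorithms, and applications*, Prentice Hall, 1993.

[2] G. Angulo, *Matrices with lexicographically-ordered rows*, preprint, September 6, 2018. Journal version: Optim. Lett., doi:10.1007/s11590-018-1369-0.

[3] M. Barbato, R. Grappe, M. Lacroix, and C. Pira, *Lexicographical polytopes*, Discret. Appl. Math. **240** (2018), 3–7.

[4] A. Gupte, *Convex hulls of superincreasing knapsacks and lexicographic orderings*, Discret. Appl. Math. **201** (2016), 150–163.

[5] V. Kaibel and A. Loos, *Branched polyhedral systems*, Integer Programming and Combinatorial Optimization, Springer, 2010, pp. 177–190.

[6] V. Kaibel and M.E. Pfetsch, *Packing and partitioning orbitopes*, Math. Program. **114** (2008), no. 1, 1–36.

[7] A. Loos, *Describing orbitopes by linear inequalities and projection based tools*, Ph.D. thesis, Universität Magdeburg, 2011.

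[8] R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), no. 1, 127–138.
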